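# Neural Circuits with Linear Total Wire Length for Every Fixed Permutation Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic task in vision is to decide whether several local features occur in a 2-dimensional array of $n$ pixels in a prescribed horizontal and vertical order. We show that every fixed permutation pattern of a single feature can be recognized by threshold and winner-take-all gates with total wire length $O(n)$ in depth $O(\log^* n)$, and with total wire length $O(n\log^{(d)} n)$ in depth $O(d)$. The same bounds hold for every fixed arrangement of different features, provided that the active pixels avoid some fixed permutation pattern.

This proviso is necessary. On arbitrary inputs, an arrangement of six points with two features requires total wire length $\Omega(n^{3/2})$. On inputs that form arbitrary permutations, some arrangement requires $\Omega(n\log n)$. These lower bounds hold for any depth and any placement of the inputs, assuming that a winner-take-all gate delivers each output at the site of the corresponding input.

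## 1 Introduction

In cortex and on a chip, the length of the wires often restricts a circuit more severely than the number of gates. For this reason (Legenstein and Maass, 2001a) proposed to analyze the total wire length needed for finding spatial arrangements of local features. They solved the simplest case, where one feature has to lie to the left of another in a linear array. In this article we address the general question: which arrangements, of any fixed number of points in the plane, can be recognized with a constant amount of wire per pixel, and on which inputs?

We consider an $m\times m$ array of $n=m^2$ pixels and a fixed finite set of features. A *scene* has one input bit for each pixel and feature. A pixel is *active* if it reports some feature. An *arrangement* $\mathcal A$ of $t$ points assigns a feature to each $i\in[t]=\{1,\dots,t\}$ and specifies conditions of the forms $x_i<x_j$, $x_i=x_j$, $y_i<y_j$, $y_i=y_j$, where $i\ne j$. We study the function

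$$P^n_{\mathcal A}=\begin{cases}1,&\text{if there are pixels }(x_1,y_1),\dots,(x_t,y_t)\text{ that report}\\&\text{the assigned features and satisfy all conditions,}\\0,&\text{otherwise.}\end{cases}$$

For a permutation $\pi$ of $[t]$, the *permutation pattern* $\pi$ is the arrangement with a single feature that requires $x_1<\dots<x_t$, and $y_i<y_j$ whenever $\pi(i)<\pi(j)$. Its function is denoted by $P^n_\pi$.

A scene has a *$k$-grid* if its rows and its columns can each be divided into $k$ intervals so that all $k^2$ resulting zones contain an active pixel. The active pixels of such a scene contain every permutation pattern of size at most $k$. Conversely, some permutation of size $k^2$ has a $k$-grid. Thus excluding some grid is the same as excluding some permutation pattern.

Our circuits are feedforward and have two types of gates, with arbitrary real weights. A threshold gate with inputs $z_1,\dots,z_f$ outputs 1 if and only if $\sum w_iz_i\ge w_0$. AND, OR and NOT are special cases. The $i$th output of a winner-take-all gate is 1 if and only if $w_iz_i>w_jz_j$ for all $j\ne i$. We use the layout model of (Legenstein and Maass, 2001a):

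*Each input bit has one port. Ports and gates occupy distinct nodes of the unit grid in the plane. A gate with $f$ inputs occupies $f$ nodes, one per input, which are joined by a wire. The output of a threshold gate is available at any of its nodes, and the $i$th output of a winner-take-all gate at the node of its $i$th input.¹ Wires may branch, cross, and run in any direction. The* total wire length *of a circuit is the least sum of wire lengths over all such layouts.*

For the planar arrangement of two points, circuits with linear or almost linear total wire length are given in (Legenstein and Maass, 2001b). The number of threshold gates needed for it is studied in (Uchizawa et al., 2016). We know of no comparable bounds on wire length for arrangements of arbitrary size.

On a sequential random access machine, a fixed pattern can be found in a permutation in linear time (Guillemot and Marx, 2014). This rests on the theorem of (Marcus and Tardos, 2004). Together with (Klazar, 2000), that theorem also shows that a scene without a $k$-grid can be described by $O(m)$ bits; see (Kozma and Opler, 2025) for data structures of this size for permutations. These results do not charge for moving information, which is the main difficulty here. Sending the coordinates of $m$ active pixels to one place takes $m\log m$ wires of length about $m$. Merging $O(s)$-bit descriptions of $s\times s$ squares costs order $n$ on each of $\log m$ scales. Both methods lead to $n\log n$.

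We will show in Theorem 2.1 that, on scenes without a $k$-grid, every fixed arrangement can be recognized with total wire length $O(n)$ in depth $O(\log^*n)$. Corollary 2.2 gives the same bounds for every fixed permutation pattern on *all* scenes. Theorem 3.1 shows that a second feature can raise the cost on all scenes to $\Omega(n^{3/2})$. Finally, Theorem 3.2 and Corollary 3.3 treat classes of scenes that are defined by relative positions and closed under deletion of points. Such a class admits linear total wire length for all arrangements if and only if it omits a permutation. The corresponding boundary for sequential first-order model checking is known under a complexity-theoretic assumption (Bonnet et al., 2024). For total wire length no such assumption is needed.

¹ This corresponds to the analog circuit of (Lazzaro et al., 1989). The original model allows an output to be extracted at any node of the gate, so our upper bounds hold there too. Under that more liberal rule, our proof of Theorem 3.1 gives $\Omega(n^{3/2}/\log n)$, because the index of a winner has to be transmitted. Theorem 3.2 is then proved only for circuits of threshold gates.

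## 2 Global Pattern Detection in 2-Dimensional Maps

Logarithms have base 2. Let $\log^{(0)}n=n$ and $\log^{(d+1)}n=\max(1,\log\log^{(d)}n)$, and let $\log^*n$ be the least $d$ with $\log^{(d)}n=1$. In this section, implied constants depend only on the arrangement, its set of features, and $k$.

**Theorem 2.1.** *Fix an arrangement $\mathcal A$ and $k\ge2$. For every $d\ge1$ there is a circuit of threshold and winner-take-all gates, with depth $O(d)$ and total wire length $O(n\log^{(d)}n)$, that outputs an answer bit and an alarm bit. The alarm is raised only if the scene has a $k$-grid. If it is not raised, the answer equals $P^n_{\mathcal A}$. In particular, depth $O(\log^*n)$ suffices for total wire length $O(n)$.*

**Corollary 2.2.** *For every fixed permutation $\pi$, the function $P^n_\pi$ can be computed on all scenes in depth $O(d)$ with total wire length $O(n\log^{(d)}n)$, and in depth $O(\log^*n)$ with total wire length $O(n)$.*

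**Proof:** Let $k\ge 2$ be at least the size of $\pi$. An alarm then implies that $\pi$ occurs, so we output the OR of answer and alarm. ∎

Linear total wire length is optimal, since $P^n_\pi$ depends on $\Omega(n)$ inputs. The layouts that we construct are topographic: the ports keep the spatial order of their pixels.

The circuit for Theorem 2.1 moves a description of the scene to a small processor beside the array. It exploits the "wide" and "tall" blocks from the proof in (Marcus and Tardos, 2004). On every scale, a vertical strip contains only a constant number of wide blocks, and a horizontal strip only a constant number of tall ones. Winner-take-all gates give each of these blocks a private channel along its strip. Between such blocks the active pixels branch so slowly that they can be recorded in a short superimposed code (Kautz and Singleton, 1964). As a result, the cost of the scales decreases geometrically.

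We first fix notation and prove three lemmas. Let $\kappa=k^2$, and choose a constant $B=2^\gamma$, with $\gamma$ a positive integer, such that $B\ge(4\gamma\kappa)^4$. By padding with inactive pixels we may assume that $m=B^L$ and that $m$ is large.

A *cell* of level $j$ is one of the aligned $B^j\times B^j$ squares of pixels. The cells form a tree, with the pixels at level 0 and the root at level $L$. A cell is *active* if it contains an active pixel. The children of a cell are indexed by $\Sigma=\{0,\dots,B-1\}^2$. The *address* of a level-$i$ cell in a level-$j$ ancestor is the word in $\Sigma^{j-i}$ that describes the path down to it.

A *net* is the wire that joins the nodes of a gate, or the wire that distributes one signal. We describe layouts by giving each node a *home* cell and each net a *route*. The home of a port is its pixel. A route is a connected set of cells that includes the homes of all nodes of the net. Here a cell is adjacent to its parent, its children, and its neighbors on the same level. The *load* of a cell is the number of nodes whose home it is, plus the number of routes that include it.

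**Lemma 2.3.** *Suppose that each cell of level $g$ has load at most $\varphi_g$, and let $\Phi=\sum_g\varphi_gB^{-g}\ge1$. Then the circuit has a layout in a square of side $O(m\sqrt\Phi)$ with total wire length $O(n\Phi^{3/2})$. Furthermore, any circuit with $W$ edges has a layout in a square of side $O(\sqrt W)$ with total wire length $O(W^{3/2})$.*

**Proof:** Give each pixel a square of $\rho\times\rho$ grid nodes, where $\rho=\lceil\sqrt\Phi\rceil$. Going from level 0 upwards, put each node on a free grid node inside its home. There is enough room, because a cell of level $j$ has $\rho^2B^{2j}$ grid nodes, of which it and its subcells need at most $\sum_{g\le j}B^{2(j-g)}\varphi_g\le B^{2j}\Phi$.

Draw each net from center to center along a spanning tree of its route, and join its nodes to the centers of their homes. A node lies on at most three nets. Hence each of the $n/B^{2g}$ cells of level $g$ accounts for length $O(\rho B^g\varphi_g)$, and the sum is $O(\rho n\Phi)$.

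For the second claim, pack the $O(W)$ nodes into a square in any order. ∎

Call $A\subseteq\Sigma^h$ *thin* if every word of length less than $h$ has at most $\kappa$ one-letter extensions that are prefixes of words in $A$. The following code uses residues modulo primes, a familiar device in group testing (Eppstein et al., 2007). Property (b) will keep its wires short.

**Lemma 2.4.** *For every $h\ge1$ one can assign to each $u\in\Sigma^h$ a set $T(u)$ of "tests" with the following properties.*

*(a) If $A\subseteq\Sigma^h$ is thin and $u\notin A$, then some test in $T(u)$ belongs to no $T(v)$ with $v\in A$.*

*(b) For $0\le g\le h$, the words with a given prefix of length $h-g$ together have at most $(2h)^\gamma B^{g/2}$ tests.*

**Proof:** Let $r=\lfloor\log h\rfloor+1$, so that $h<2^r\le2h$, and let $N=(4\gamma\kappa)^r\le B^{r/4}$. Cut $u$ into blocks of $r$ letters, of which only the first may be shorter. Read the blocks as integers $u_1,\dots,u_s<2^{2\gamma r}$. Let $T(u)$ consist of the tuples
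$$(p,\ u_1\bmod p,\ \dots,\ u_s\bmod p),$$
where $p$ ranges over the first $N$ primes. These primes are at most $N^2\le B^{r/2}$.

For (a), consider for each $v\in A$ the first index $i$ with $v_i\ne u_i$. By thinness, each index gives rise to at most $\kappa^r$ values $v_i$. So there are at most $h\kappa^r$ differences $u_i-v_i$, and each has fewer than $2\gamma r$ prime divisors. Since $2\gamma rh\kappa^r<N$, one of our primes divides none of them. This prime gives the required test.

For (b), the last $g$ letters meet $\lceil g/r\rceil$ blocks. Hence the number of tests is at most $N(B^{r/2})^{g/r+1}\le B^rB^{g/2}\le(2h)^\gamma B^{g/2}$. ∎

The processor will work with *tables*. These are lists of records of $(\log m)^{O(1)}$ bits, some of which may be blank.

**Lemma 2.5.** *Fix $\varepsilon>0$. On tables of length $N\le m^2$, threshold circuits of constant depth with $O(Nm^\varepsilon)$ edges can sort by a key, number the records within each group of equal keys, remove duplicates, and look up for each record a record with a specified key in another table.*

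**Proof:** Sorting has threshold circuits of constant depth and polynomial size (Chandra et al., 1984). After padding by a constant factor, columnsort (Leighton, 1985) reduces sorting $N$ records to four rounds of sorting disjoint groups of $O(N^{2/3})$ records. A constant number of recursions reduces the group size to $m^\eta$, for any fixed $\eta>0$. This gives $O(Nm^{O(\eta)})$ edges.

Within the same bound we can copy to each record the nearest marked record that precedes it. For this we use a tree of degree $\lceil m^\eta\rceil$ and constant height. We pass the last marked record of each subtree upwards, and then pass the last marked record before each subtree downwards.

For numbering, sort, copy the position of the first record of each group to the rest of the group, and subtract. This also identifies duplicates. For lookups, sort entries and queries together and copy each entry to the queries that follow it. ∎

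**Proof of Theorem 2.1:** To keep the depth small, signals will skip over many levels at once. They stop only at the *checkpoints*
$$\ell_0=0,\qquad \ell_1=\max(256,\lceil\log^{(d+1)}n\rceil),\qquad \ell_{s+1}=2^{\lceil\sqrt{\ell_s}\,\rceil}\quad(s\ge1).$$
For $s\ge1$ we have $\ell_{s+1}\ge\ell_s^2$, and hence $\ell_{s+2}\ge2^{\ell_s}$. So only $O(d)$ checkpoints are at most $L$, and
$$\prod_{i=1}^s2\ell_i\le\ell_s^4.\tag{1}$$
Write $g^+$ for the least checkpoint greater than $g$. For $j\ge1$, write $j^-$ for the greatest checkpoint less than $j$. Then
$$j^-\le g\le j\quad\text{implies}\quad j\le g^+.\tag{2}$$

Steps 1–4 construct a circuit in which each cell of level $g$ has load at most
$$\varphi_g=O\big((g^+)^{5\gamma+2}B^{g/2}\big).\tag{3}$$
We use two conventions. First, if a gate collects signals from subcells of a cell $C$, its nodes are at home in those subcells. The gate and its output are routed along the tree paths from those subcells to $C$. Second, every bit computed for a cell is also made available at its parent. The second convention affects only the constant in (3).

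**step 1: active cells.** A cell of level $j\ge1$ determines whether it is active by one OR gate over its subcells of level $j^-$. This takes depth $O(d)$ in total. By (2), the load on level $g$ is $O(g^+)$.

**step 2: labels.** An active cell of level at least 1 is *wide* if its active children lie in at least $k$ of its $B$ columns of children. It is *tall* if it is not wide and its active children lie in at least $k$ of its $B$ rows of children. Otherwise it is *plain*. A plain cell has at most $\kappa$ active children. Each cell determines its type with a constant number of gates.

A *column strip* consists of all cells of one level that occupy the same columns. *Row strips* are defined likewise. Let $K=k\binom Bk$. If a column strip has more than $K$ wide cells, then $k$ of them have active children in the same $k$ columns of children. This yields a $k$-grid. The same holds for tall cells in a row strip.

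Along each column strip of level $1,\dots,L-1$ we run $K$ winner-take-all gates with decreasing positive weights. The first gate marks the first wide cell. Each further gate receives the wide cells that are still unmarked and marks the first of them. The cell marked by gate $\sigma$ gets the *label* $(\text{wide},\sigma)$. An OR gate along the strip raises an alarm if a wide cell remains unmarked. In the same way, row strips assign labels $(\text{tall},\sigma)$. If the root is wide or tall, it takes $\sigma=1$.

A plain cell has the label "plain", and the label of an active pixel is its set of features. The set $\Lambda$ of labels has constant size, and every cell has one bit for each label. This step adds constant depth and constant load. In all statements about correctness below, we assume that it raises no alarm.

**step 3: sketches.** Let $u$ be the address of a level-$i$ cell in a level-$j$ cell. Cut $u$ into *pieces* at the checkpoints strictly between $i$ and $j$. Let $T_{ij}(u)$ be the Cartesian product of the test sets that Lemma 2.4 assigns to the pieces. For $i=j$ there is a single, empty test.

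Property (a) also holds for $T_{ij}$. Indeed, let $A$ be thin and $u\notin A$. For each $s$, take the words of $A$ that first differ from $u$ in piece $s$. Their $s$th pieces form a thin set that omits the $s$th piece of $u$. Choose the $s$th component of the test by applying (a) to this set.

By (b) and (1), if $\ell\ge\max(j,1)$ is a checkpoint, then the total number of tests for the pair $(i,j)$ is at most
$$\ell^{4\gamma}B^{(j-i)/2}.\tag{4}$$

Let $C$ be a cell of level $j$, let $i\le j$, and let $\lambda\in\Lambda$. Define $A(C,i,\lambda)$ as the set of addresses of those level-$i$ cells $P\subseteq C$ with label $\lambda$ for which every cell $E$ with $P\subsetneq E\subseteq C$ is plain. This set is thin. The *sketch* of $C$ consists of the bits
$$S(C,i,\lambda,\tau)=1\iff\tau\in T_{ij}(u)\text{ for some }u\in A(C,i,\lambda).$$
By property (a),
$$u\in A(C,i,\lambda)\iff S(C,i,\lambda,\tau)=1\text{ for all }\tau\in T_{ij}(u).\tag{5}$$

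For $i=j$ the sketch bits are the label bits. For $i<j$, let $e=\max(i,j^-)$ and write $\tau=(\tau',\tau'')$, where $\tau'$ belongs to the piece between levels $j$ and $e$. Then
$$S(C,i,\lambda,\tau)=\bigvee_E\big(\mathrm{pl}(E,j)\wedge S(E,i,\lambda,\tau'')\big).\tag{6}$$
Here $E$ ranges over the level-$e$ subcells of $C$ whose address $v$ satisfies $\tau'\in T(v)$. The bit $\mathrm{pl}(E,j)$ says that the ancestors of $E$ on levels $e+1,\dots,j$ are all plain.

To obtain these bits, every cell of level $j\ge1$ sends its bit "plain" on one net to all its subcells of levels at least $j^-$. Then $\mathrm{pl}(E,j)$ is an AND gate at home in $E$. By (2), this adds load $O((g^+)^2)$ on level $g$. We implement (6) by one OR gate, with the AND gates at home in the cells $E$. The recursion passes from checkpoint to checkpoint, so its depth is $O(d)$.

We now count the OR gates (6) whose route includes a given cell $G$ of level $g$. For such a gate we have $E\subseteq G\subseteq C$ for one of its cells $E$. Thus $e\le g\le j\le g^+$ by (2). There are $O((g^+)^2)$ choices of $(i,j,\lambda)$, and these determine $C$ and $e$. All level-$e$ subcells of $G$ have addresses in $C$ with the same prefix of length $j-g$. So (b) leaves at most $(2g^+)^\gamma B^{(g-e)/2}$ choices of $\tau'$. By (4), there are at most $(g^+)^{4\gamma}B^{(e-i)/2}$ choices of $\tau''$. Each such gate, together with its AND gates and its output, adds $O(1)$ to the load of $G$. This gives (3).

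**step 4: read-out.** Consider a column strip of level $j\ge1$. For every $\sigma\in[K]$, every $z\in\Sigma$, and every index $(i,\lambda,\tau)$ of a sketch bit on level $j-1$, one OR gate along the strip computes
$$\bigvee_{Q\text{ in the strip}}\big([Q\text{ has label }(\text{wide},\sigma)]\wedge S(Q_z,i,\lambda,\tau)\big),$$
where $Q_z$ is child $z$ of $Q$. Row strips do the same for tall cells. At most one cell of the strip has the given label. Hence these gates deliver the sketches of all children of all wide and tall cells. By (4), the load still satisfies (3).

The *read-out* consists of these bits, the sketch of the root, and the alarm bits. Each of them contributes to the load of every cell of some strip, so there are at most $\sum_j2(m/B^j)\varphi_j=2m\Phi$ of them.

We have $g^+=\ell_1$ for $g<\ell_1$, and $g^+\le2^{\sqrt g+1}$ for $g\ge\ell_1$. Therefore (3) gives
$$\Phi=O\Big(\sum_g(g^+)^{5\gamma+2}B^{-g/2}\Big)=O(\ell_1^{5\gamma+2}),\qquad\Phi^{3/2}=O(2^{\ell_1})=O(\log^{(d)}n).\tag{7}$$

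Steps 5 and 6 construct the processor. It is a threshold circuit of constant depth with $O(m^{4/3})$ edges, whose input is the read-out.

**step 5: recovering the scene.** Let $N_j$ be the number of active cells of level $j$. For $j\ge1$, at most $2Km/B^j$ of them are wide or tall, so
$$N_{j-1}\le\kappa N_j+2KB^2m/B^j.$$
Since $\kappa\le B/2$, downward induction gives $N_j\le4KBm/B^j=O(m)$.

A *chain* is a sequence of nested cells $C_L\supset\dots\supset C_i$, one per level, with guessed labels $\lambda_L,\dots,\lambda_i$. An entry is *correct* if its cell is active and has the guessed label.

Suppose that all entries before $(C_i,\lambda_i)$ are correct. If all their labels are "plain", let $C$ be the root. Otherwise let $j>i$ be least such that $C_j$ is wide or tall, and let $C=C_{j-1}$. In both cases the sketch of $C$ is part of the read-out, at a place determined by the chain. All cells $E$ with $C_i\subsetneq E\subseteq C$ are plain. So $(C_i,\lambda_i)$ is correct if and only if the address of $C_i$ lies in $A(C,i,\lambda_i)$, which we can check by (5).

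We apply this check to all entries of a chain simultaneously. A correct chain passes all checks. In any other chain, the first incorrect entry fails.

By (1) and by (b) with $g=0$, each address has $(\log m)^{O(1)}$ tests. We name a read-out bit by its strip, $\sigma$, $z$ and $(i,\lambda,\tau)$, with a special name for the root. The names needed for a chain can be computed from the chain in constant depth and polylogarithmic size. This is because, for each pair of levels, the blocks of Lemma 2.4 have fixed positions and $O(\log\log m)$ bits, so their residues can be taken from truth tables. Thus a chain is checked by $(\log m)^{O(1)}$ lookups in the read-out, which is a table of length $O(m\log m)$.

Start with the empty chain. In each phase, extend every stored chain by $\lceil\delta L\rceil$ levels in all possible ways, stopping at level 0. Check the extensions and sort the correct ones into a table of length $O(m)$. For a small constant $\delta>0$, each chain has at most $(B^2|\Lambda|)^{\lceil\delta L\rceil}=O(m^{1/4})$ extensions. By Lemma 2.5, a phase needs constant depth and $O(m^{4/3})$ edges. After a constant number of phases we have a table of length $O(m)$ that lists all active pixels with their features.

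**step 6: finding the arrangement.** We use a parallel version of the dynamic program of (Guillemot and Marx, 2014). Related sequences of divisions appear in (Berendsohn et al., 2024). We need the theorem of (Marcus and Tardos, 2004) in the following form: *there is a constant $c_k$ such that every $p\times q$ zero-one matrix with more than $c_k(p+q)$ ones has a $k$-grid.*

A *division* partitions the rows and the columns into intervals. Its *size* is the total number of intervals. A *zone* is the product of a row interval and a column interval, and it is active if it contains an active pixel. The *degree* of an interval is the number of its active zones. An interval is *thick* if it has more than one row or column.

Let $R=\lceil m^{1/(20t)}\rceil$, and let $\mathcal D_0$ be the division into single rows and columns. Suppose that $\mathcal D_s$ has size $N$. If $N\le R$, let $\mathcal D_{s+1}$ be the trivial division with one zone. Otherwise, form groups of $R$ consecutive row intervals and of $R$ consecutive column intervals, the last groups possibly being smaller. The groups define a coarse division of size $N'\le3N/R$. Obtain $\mathcal D_{s+1}$ from $\mathcal D_s$ by merging exactly those groups whose degree in the coarse division is at most $R$.

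Every thick interval has degree at most $R^2$. This holds when the interval is created, and its degree cannot grow while it remains unmerged. Also, every zone of $\mathcal D_{s+1}$ consists of at most $R^2$ zones of $\mathcal D_s$.

Suppose that the scene has no $k$-grid. Then the coarse division has at most $c_kN'$ active zones, so at most $2c_kN'/R$ groups remain unmerged. Hence $\mathcal D_{s+1}$ has size at most $(1+2c_k)N'\le N/\sqrt R$. Since $R^{20t}\ge m$, the division $\mathcal D_{40t}$ is then trivial. We raise an alarm if it is not.

A *placement* maps a set $I\subseteq[t]$ to active zones of a division. It is *feasible* if one can choose pixels in these zones that report the assigned features and satisfy all conditions within $I$. Link two indices if their zones share a thick interval. For two unlinked indices, the zones alone determine the truth of every condition between them. So a placement is feasible if and only if its restrictions to the connected components are feasible and the conditions between components hold.

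By the degree bound, each division has $O(mR^{2t})$ connected placements. In $\mathcal D_0$ they consist of one index each, and their feasibility is read from the table of pixels. A connected placement in $\mathcal D_{s+1}$ is feasible if and only if one of its at most $R^{2t}$ refinements in $\mathcal D_s$ is feasible. We decide the latter by looking up the components of the refinement. Finally, $P^n_{\mathcal A}=1$ if and only if the trivial division has a feasible placement of $[t]$.

All of this can be done with Lemma 2.5. We name intervals by their endpoints, and store with each active pixel its two current intervals. Removing duplicates gives the active zones. Numbering them within each interval gives the degrees. It also lets us generate all connected placements by lookups, adding one linked index at a time. Refinements are generated by numbering the subintervals of each interval. All tables have length $O(mR^{4t})=O(m^{6/5})$, and the number of table operations is constant. So this step, too, has constant depth and $O(m^{4/3})$ edges.

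The alarm output is the OR of the alarms of steps 2 and 6. It remains to add up the wire length. By Lemma 2.3, steps 1–4 cost $O(n\Phi^{3/2})$. The processor, placed beside the array, costs $O((m^{4/3})^{3/2})=O(n)$. The at most $2m\Phi$ wires between the two parts have length $O(m\sqrt\Phi)$ each. By (7), the total is $O(n\log^{(d)}n)$. ∎

## 3 Lower Bounds for Arrangements of Different Features

The following results show that the restrictions in Section 2 are necessary. They apply to feedforward circuits of threshold and winner-take-all gates in the model of Section 1, with any depth, any weights, and any placement of the ports.

**Theorem 3.1.** *Let $\mathcal A$ consist of six points that have, from left to right, the features $b,a,b,b,a,b$ and the relative heights $6,2,4,3,5,1$. Every circuit for $P^n_{\mathcal A}$ has total wire length $\Omega(n^{3/2})$.*

By Lemma 2.3, any lower bound that grows faster than $n^{3/2}$ would imply a superlinear lower bound on the size of unrestricted Boolean circuits.

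**Theorem 3.2.** *There is an arrangement $\mathcal A$ of nine points such that total wire length $\Omega(n\log n)$ is needed for $P^n_{\mathcal A}$, even if the circuit has to be correct only on scenes with at most one active pixel in each row and each column.*

**Corollary 3.3.** *Let $\mathcal G$ be a family of finite sets of pixels. Assume that $\mathcal G$ is closed under taking subsets, and under replacing a set by one whose coordinates are in the same relative order. Consider the scenes whose active pixels form a set in $\mathcal G$. If $\mathcal G$ omits some permutation, then every fixed arrangement can be recognized on these scenes with total wire length $O(n)$ in depth $O(\log^*n)$. Otherwise some arrangement requires total wire length $\Omega(n\log n)$ on them, in any depth.*

**Proof:** If $\mathcal G$ omits a permutation of size at most $k$, then none of its sets has a $k$-grid, and Theorem 2.1 applies. Otherwise $\mathcal G$ admits all scenes of Theorem 3.2. ∎

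We prove the two theorems by cutting the layout, as in (Thompson, 1979), and simulating the gates across the cut, as in (Nisan, 1993). To avoid losing a logarithmic factor, we use the method of (Chattopadhyay et al., 2019), which sums a fractional power of the sizes of rectangles. A *cut* is a horizontal or vertical line that contains no grid node.

**Lemma 3.4.** *Let $U$ and $V$ be sets of $N^2$ ports each. There is a band of width at least $N/\sqrt2-1$ such that every cut along the band has at least $N^2/8$ ports of $U$ on one side and at least $N^2/2$ ports of $V$ on the other side.*

**Proof:** Let $x_1$ be least such that at least $N^2/8$ ports of $U$ have abscissa at most $x_1$. Let $x_2$ be greatest such that at least $N^2/8$ have abscissa at least $x_2$. Define $y_1,y_2$ likewise. The box $[x_1,x_2]\times[y_1,y_2]$ contains more than $N^2/2$ ports. So, without loss of generality, $x_2-x_1\ge N/\sqrt2-1$. Every vertical cut between $x_1$ and $x_2$ has at least $N^2/8$ ports of $U$ on both sides, and one side has at least half of $V$. ∎

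If every cut along this band meets at least $D$ nets, then integration across the band shows that the total wire length is $\Omega(ND)$.

**Lemma 3.5.** *Suppose that a cut meets $D$ nets. Let $X$ and $Y$ be sets of assignments to the ports on its two sides. Suppose that the circuit outputs 0 on $Z$ pairs in $X\times Y$, and that every rectangle $X'\times Y'\subseteq X\times Y$ on which it outputs only 0 has at most $Z_0$ pairs. Then, for an absolute constant $c$,*
$$Z\le c^{D+1}Z_0^{0.45}(|X||Y|)^{0.55}.$$

**Proof:** Two players, one on each side, evaluate the gates in topological order. They use *comparisons* $p(x)\ge q(y)$ of real numbers, whose outcomes become known to both. A signal that crosses the cut needs one comparison. A threshold gate with nodes on both sides needs one comparison of partial sums. For a winner-take-all gate, two comparisons decide whether the largest weighted input on one side is greater than, equal to, or less than that on the other side. Each player then knows the outputs on their own side. Including the announcement of the result, $2D+1$ comparisons suffice.

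Let $\eta=0.55$. We claim that any rectangle $X\times Y$ can be partitioned into rectangles $\mathcal R$, with a given comparison constant on each, such that $\sum|\mathcal R|^\eta\le c_0(|X||Y|)^\eta$ for an absolute constant $c_0$.

Split $X$ into halves $X_1,X_2$ such that $p\le\theta$ on $X_1$ and $p\ge\theta$ on $X_2$ for some $\theta$. Let $Y_1=\{y:q(y)\le\theta\}$ and $Y_2=Y\setminus Y_1$. The comparison is true on $X_2\times Y_1$ and false on $X_1\times Y_2$. Recurse on $X_1\times Y_1$ and $X_2\times Y_2$. When the first side has one element, two rectangles suffice.

At recursion depth $g$ there are at most $2^g$ subproblems. Their first sides have size at most $2|X|/2^g$, and their second sides are disjoint. By concavity, the rectangles produced at this depth contribute at most
$$2\,(2|X|/2^g)^\eta\,2^{g(1-\eta)}|Y|^\eta\le4\cdot2^{-g/10}(|X||Y|)^\eta.$$
Summing over $g$ proves the claim.

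Apply the claim to each comparison in turn. This partitions $X\times Y$ into rectangles with constant output and with $\sum|\mathcal R|^\eta\le c_0^{2D+1}(|X||Y|)^\eta$. The lemma follows, since $|\mathcal R|\le Z_0^{1-\eta}|\mathcal R|^\eta$ for every rectangle with output 0. ∎

In both of the following proofs, a *bracket* on a rectangle of pixels is a feature placed at its upper left and its lower right corner. Two pixels form a *descending pair* if one is to the left of and above the other. If each bracket in a sequence lies to the right of and above the preceding one, then the only descending pairs among their pixels are the brackets themselves.

**Proof of Theorem 3.1:** Let $N=\lfloor m/6\rfloor$, and consider a $2N\times2N$ array of $3\times3$ blocks $(i,j)$, with $i$ increasing to the right and $j$ upwards. Let $U$ be the ports for feature $a$ at the centers of the blocks with $i,j\le N$. Let $V$ be those with $i,j>N$. Feature $a$ is absent elsewhere.

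Choose $s,s'\in[2N-1]$. Put brackets of feature $b$ on all blocks $(i,i+s)$ in the upper left quadrant and on all blocks $(j+s',j)$ in the lower right quadrant.

The four $b$-points of $\mathcal A$ form a descending sequence. So they must consist of one bracket $(i,i+s)$ and one bracket $(j+s',j)$. The two $a$-points are then forced to the centers of the blocks $(i,j)$ and $(j+s',i+s)$. Conversely, these six pixels are in the required order. Call these two centers *matched*. Thus $\mathcal A$ occurs if and only if two matched centers both report $a$.

Fix a cut from Lemma 3.4. Every pair in $U\times V$ is matched for exactly one choice of $(s,s')$. Hence some choice matches $M\ge N^2/64$ ports of $U$ on one side with ports of $V$ on the other side. Set the remaining ports of $U\cup V$ to 0.

The circuit now outputs 0 exactly if two subsets of $[M]$ are disjoint. There are $3^M$ such pairs among $4^M$. In a rectangle of disjoint pairs, each element can be used by only one side, so $Z_0\le2^M$. Lemma 3.5 gives $3^M\le c^{D+1}2^{1.55M}$. Since $\log3>1.58$, we get $D=\Omega(N^2)$ for every cut along the band. The total wire length is therefore $\Omega(N^3)=\Omega(n^{3/2})$. ∎

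**Proof of Theorem 3.2:** The arrangement has one point for each of three features $u,v,w$, and a descending pair for each of three features $e,f,g$. It requires the following:

- $u$ lies horizontally, and $v$ vertically, strictly between the two $e$-points.
- $v$ and $w$ lie horizontally strictly between the two $f$-points.
- $u$ and $w$ lie vertically strictly between the two $g$-points.

Let $Q$ be the largest power of 2 with $9Q^2\le m$, and let $N=Q^2=\Theta(m)$. Organize the columns, and in the same way the rows, into $N$ *triples*, followed by $Q$ *groups*, followed by $Q$ *auxiliary pairs*. A group consists of a border line, $Q$ *data lines*, $Q$ *table lines*, and a second border line. This uses $5N+4Q\le m$ lines. We index the groups, the auxiliary pairs, and the table lines within each group by the vectors in $\{0,1\}^{\log Q}$, in lexicographic order.

For a shift $s$ to be chosen later, place the following features:

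- an $e$-bracket on column triple $i$ and row triple $i+s$, whenever $i,i+s\in[N]$;
- an $f$-bracket on column group $\beta$ and auxiliary row pair $\beta$, for each $\beta$;
- a $g$-bracket on auxiliary column pair $\alpha$ and row group $\alpha$, for each $\alpha$;
- feature $w$ in table column $\alpha$ of group $\beta$ and table row $\beta$ of group $\alpha$, whenever the inner product $\langle\alpha,\beta\rangle$ is odd.

Let $U$ be the $N^2$ ports for $u$ that lie in the middle column of a triple and in a data row. Let $V$ be the $N^2$ ports for $v$ that lie in a data column and in the middle row of a triple.

Fix a cut from Lemma 3.4. At least $N/16$ column triples have at least $N/16$ ports of $U$ on the first side. At least $N/16$ row triples have at least $N/16$ ports of $V$ on the second side. By averaging, there are a shift $s$ and a set $I$ of $M=\lceil N/512\rceil$ indices $i$ such that column triple $i$ and row triple $i+s$ have these properties.

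An assignment in $X$ chooses distinct data rows $y_i$ for $i\in I$, and puts $u$ in the middle column of triple $i$ at row $y_i$, using only ports on the first side. An assignment in $Y$ chooses distinct data columns $x_i$, and puts $v$ in the middle row of triple $i+s$ at column $x_i$, using only ports on the second side. Features $u$ and $v$ are absent elsewhere. Every resulting scene has at most one active pixel in each row and column, and $|X||Y|\le N^{2M}$.

For a data row $y$ in group $\alpha$ and a data column $x$ in group $\beta$, let $H(y,x)=(-1)^{\langle\alpha,\beta\rangle}$. All descending pairs of $e$, $f$ or $g$ are brackets. Hence the arrangement is absent exactly if $H(y_i,x_i)=1$ for all $i\in I$.

The matrix $H$ is the Kronecker product of a $Q\times Q$ Hadamard matrix and a $Q\times Q$ all-ones matrix. Its spectral norm is $N/\sqrt Q$. So for every set $J$ of data rows and every set $J'$ of data columns,
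$$\Big|\sum_{y\in J,\,x\in J'}H(y,x)\Big|\le\frac N{\sqrt Q}\sqrt{|J||J'|}.\tag{8}$$

By (8), a rectangle on which $H=1$ has at most $N^2/Q$ entries. Applying this to each coordinate $i\in I$ gives $Z_0\le(N^2/Q)^M$.

To bound $Z$ from below, choose the pairs $(y_i,x_i)$ one after another. For large $N$ we have $M\le N/32$, so at least $N/32$ rows and at least $N/32$ columns are available at each step. By (8), for large $Q$ at least a quarter of the available pairs have $H=1$. Thus $Z\ge(N^2/4096)^M$.

Lemma 3.5 now yields $c^{D+1}\ge(Q^{0.45}/4096)^M$. Hence $D=\Omega(N\log N)$ for every cut along the band, and the total wire length is $\Omega(N^2\log N)=\Omega(n\log n)$. ∎

## 4 Discussion

We have shown that a constant amount of wire per pixel suffices for recognizing any fixed permutation pattern of one feature, while an arrangement of two features can require $\Omega(\sqrt n)$ per pixel. For the classes of scenes in Corollary 3.3, a single combinatorial property decides whether all arrangements can be recognized with linear total wire length: the class has to omit a permutation. Steps 1–5 of the construction depend only on $k$ and the set of features, so one front end can serve different recognition tasks. The constants in the construction are very large, and we have not proved a linear bound on VLSI area.

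Three questions remain open. First, can constant depth and linear total wire length be achieved simultaneously? Second, winner-take-all gates enter our circuits only where the cells of a strip compete for channels. Can threshold gates alone attain the same bounds? Third, which arrangements of different features have linear total wire length on all scenes?
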